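\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\| #1\|_{\mathrm{av}}}
\newcommand{\prox}{\operatorname{prox}}

\title{\bf Federated optimization with client sampling\\ beyond the worst-case similarity constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khaled and Jin showed that the average of $M$ strongly convex client objectives with second-order similarity constant $\delta$ can be minimized with $\tilde{\cO}(M+M^{3/4}\sqrt{\delta/\mu})$ messages. Later work removed the extra logarithms and showed that the dependence on $\delta$ is optimal. However, $\delta$ is a maximum over all directions and all pairs of points. We show that smaller quantities govern the complexity. Let $\delta_r$ be the similarity constant after the $r$ worst directions are discarded, and let $\delta_*$ be the constant for pairs that include the solution. With no additional assumptions, we obtain the communication complexity
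\[
\tilde{\cO}\Big(M+\min\Big\{\min_{r\ge0}\big[Mr+M^{3/4}\sqrt{\delta_r/\mu}\big],\ \sqrt M\,\delta_*/\mu\Big\}\Big).
\]
The bad directions need not be known, and the objectives need not be quadratic or smooth. The choice $r=0$ gives the best previous rate with no extra logarithm. If $\delta_r$ decays like $r^{-\alpha}$, the exponent of $\delta/\mu$ drops from $1/2$ to $1/(2+\alpha)$. We prove a lower bound for span methods that matches the whole expression up to logarithms. It shows in particular that similarity at the solution alone does not permit acceleration.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that stays with $M\ge2$ clients. The task is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big],
\end{equation}
where only client $m$ can access the $\mu$-strongly convex loss $f_m$. We use the cost model of \citet{khaled}. Sending one vector or scalar between the server and one client is one \emph{communication step}, and computation is free.

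Fewer steps are needed when the clients have similar curvature. Write
\[
G_m(x)=\nabla f_m(x)-\nabla f(x),\qquad G=(G_1,\dots,G_M),\qquad \av{u}^2=\frac1M\sum_{m=1}^M\|u_m\|^2 .
\]

\begin{assumption}\label{asm:sim}
(Second-order similarity). There is a finite $\delta$ such that for all $x,y\in\R^d$,
\begin{equation}\label{eq:sim}
\av{G(x)-G(y)}\le\delta\|x-y\|.
\end{equation}
\end{assumption}

The main theorem of \citet{khaled} states that Catalyzed SVRP solves \eqref{eq:problem} for smooth $f$ in $\tilde{\cO}(M+M^{3/4}\sqrt{\delta/\mu})$ steps. The best known bound is $\cO((M+M^{3/4}\sqrt{\delta/\mu})\log\frac1\epsilon)$, attained by AccSVRS \citep{lin23}. The lower bounds of \citet{lin23} and \citet{wang} leave no room for a polynomial improvement in terms of $M$ and $\delta/\mu$ alone.

The constant $\delta$ is nevertheless a crude summary. It is large if the clients disagree about a single feature, or if they disagree only in a small region far from the solution. This leads to the question we study:

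\begin{center}
\emph{How much communication does client sampling need when the clients are very similar\\ only in most directions, or only at the solution?}
\end{center}

\subsection{Contributions}

We answer this question up to logarithmic factors, with the lower bound holding for span methods. The answer uses two refinements of $\delta$ that are defined for every instance (Definition~\ref{def:profile}): a profile $\delta\ge\delta_0\ge\delta_1\ge\cdots$ and a constant $\delta_*\le\delta$.

\begin{itemize}
\item \textbf{A faster accelerated method (Theorem~\ref{thm:main}).} Our main algorithm, CAPP (Centroid-Accelerated Proximal Point), needs $\tilde{\cO}(M+\min_r[Mr+M^{3/4}\sqrt{\delta_r/\mu}])$ steps. It is given neither the profile nor the bad directions. Its bound is never more than a constant times that of AccSVRS, and is polynomially smaller on ill-conditioned problems with a decaying profile. The key ingredient is a variance-reduced step that relies on similarity at only \emph{two} pairs of points, both of which can be checked.
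\item \textbf{The optimal rate under similarity at the solution (Theorem~\ref{thm:star}).} The analysis of SVRP uses only $\delta_*$ and gives $M+\delta_*^2/\mu^2$. We improve this to $M+\sqrt M\delta_*/\mu$.
\item \textbf{A joint lower bound (Theorem~\ref{thm:lower}).} For every profile and every $\delta_*$, the better of our two rates is optimal among span methods up to logarithms. In particular, $\delta$ cannot be replaced by $\delta_*$ in the rate of Catalyzed SVRP.
\end{itemize}

These are results about communication only. Our methods use exact proximal steps, and CAPP requires heavy computation on the server.

\section{Related work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method}&\textbf{Communication complexity}&\textbf{Reference}\\ \midrule
SVRP&$M+\delta_*^2/\mu^2$&\citet{khaled}\\
SVRS&$M+\sqrt M\,\delta/\mu$&\citet{lin23}\\
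Catalyzed SVRP&$M+M^{3/4}\sqrt{\delta/\mu}$&\citet{khaled}\\
AccSVRS&$M+M^{3/4}\sqrt{\delta/\mu}$&\citet{lin23}\\
Lower bound in $\delta$ alone&$M+M^{3/4}\sqrt{\delta/\mu}$&\citet{lin23,wang}\\ \midrule
\textbf{Restarted Point-SAGA}&$M+\sqrt M\,\delta_*/\mu$&\textbf{Theorem~\ref{thm:star} (new)}\\
\textbf{CAPP}&$M+\min_r[Mr+M^{3/4}\sqrt{\delta_r/\mu}]$&\textbf{Theorem~\ref{thm:main} (new)}\\
\textbf{Lower bound}&the smaller of the two rows above&\textbf{Theorem~\ref{thm:lower} (new)}\\ \bottomrule
\end{tabular}
\caption{Bounds for Problem~\eqref{eq:problem} with client sampling, without constants and logarithms. All lower bounds are for methods with a linear span restriction. SVRS and AccSVRS also allow nonconvex clients.}
\label{tab:rates}
\end{table}

\textbf{Optimization under Assumption~\ref{asm:sim}.} Similarity was first exploited by DANE \citep{shamir}. With full participation, the optimal cost is of order $M\sqrt{\delta/\mu}$ \citep{arjevani,kovalev,jiang}. Table~\ref{tab:rates} lists the results for client sampling. \citet{even} use effective dimensions to estimate the similarity constant itself, whereas we change how the complexity depends on it.

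\textbf{Similarity at the solution.} \citet{richtarik} and \citet{sadiev} analyze stochastic proximal methods under similarity conditions anchored at the solution. \citet{gasanov} sharpen the analysis of SVRP for very dissimilar clients. To our knowledge, the rate $M+\sqrt M\delta/\mu$ was known only with \eqref{eq:sim} imposed on all pairs, and it was open whether $\delta_*$ suffices for acceleration.

\textbf{Methods that exploit a spectrum.} On quadratics, conjugate gradients pay one iteration for each large outlying eigenvalue \citep{axelsson}. \citet{liu} give spectrum-dependent rates on a single machine, for quadratics and for functions with Lipschitz Hessians. \citet{gladin} treat a \emph{known} low-dimensional block of variables by running an accelerated method inside a cutting-plane method, which multiplies the two costs. See \citet{fomin} for saddle-point problems with such a block. In our setting the subspace is unknown, the costs add, and the factor $M^{1/4}$ saved by client sampling is preserved.

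\section{Preliminaries}

We keep the convexity assumption of \citet{khaled}.

\begin{assumption}\label{asm:convex}
Each $f_m:\R^d\to\R$ is differentiable and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

Let $x_*$ be the minimizer of $f$. We write $\prox_{\eta h}(z)=\arg\min_q[\eta h(q)+\frac12\|q-z\|^2]$, $\|v\|_B^2=v^\top Bv$, $a_+=\max\{a,0\}$, and $\log_+a=\log\max\{a,1\}$.

\begin{definition}\label{def:profile}
For a subspace $V\subseteq\R^d$, let $\delta(V)\ge0$ be the smallest constant for which \eqref{eq:sim} holds whenever $x-y\in V$. The \emph{similarity profile} is
\[
\delta_r=\inf\{\delta(V):\ \dim V\ge d-r\},\qquad r=0,1,2,\dots
\]
The \emph{similarity at the solution} $\delta_*$ is the smallest constant for which \eqref{eq:sim} holds with $y=x_*$ and all $x$. For $t>0$ we put
\[
D(t)=\sum_{r\ge0}\log_+(\delta_r/t).
\]
\end{definition}

Since $\delta_r=0$ for $r\ge d$, the sum is finite. For quadratics with Hessians $H_m$ and mean Hessian $H$, the numbers $\delta_r^2$ are the eigenvalues of $\frac1M\sum_m(H_m-H)^2$. Section~\ref{app:examples} gives more examples.

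\section{Algorithms and theory}

We begin with a simple method whose rate depends on $\delta_*$. We then build a variance-reduced step that checks its own correctness, and accelerate it to obtain the main theorem. The lower bound comes last. All proofs are in the supplementary material.

\subsection{Similarity at the solution: restarted Point-SAGA}

Algorithm~\ref{alg:saga} is Point-SAGA \citep{defazio} with one change. It is restarted periodically, and each restart fills the table with the \emph{centered} gradients $G_m(w)$. Because $G_m(x_*)=\nabla f_m(x_*)$, the error of the new table is controlled by $\delta_*$.

\begin{algorithm}[t]
\caption{Restarted Point-SAGA}\label{alg:saga}
\KwData{Starting point $w_0=x_0$, stepsize $\eta$, epoch length $K$, number of epochs $J$.}
\For{$j=0,\dots,J-1$}{
Set $x=w_j$ and $g_m=G_m(w_j)$ for all $m$\;
\For{$K$ iterations}{
Sample $m$ uniformly and put $z=x+\eta\big(g_m-\frac1M\sum_ig_i\big)$\;
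Set $x\leftarrow\prox_{\eta f_m}(z)$, and then $g_m\leftarrow(z-x)/\eta$\;}
Let $w_{j+1}$ be the average of the $K$ new iterates\;}
\end{algorithm}

\begin{theorem}\label{thm:star}
(Convergence of restarted Point-SAGA). Let Assumption~\ref{asm:convex} hold and let $\bar\delta_*$ be a positive upper bound on $\delta_*$. With $\eta=1/(\sqrt M\bar\delta_*)$ and $K=\lceil2\sqrt M\bar\delta_*/\mu\rceil$, Algorithm~\ref{alg:saga} satisfies $\E\|w_J-x_*\|^2\le2^{-J}\|x_0-x_*\|^2$. It uses
\[
2(M+K)J=\cO\big((M+\sqrt M\,\bar\delta_*/\mu)\,J\big)
\]
communication steps.
\end{theorem}

\textbf{Comparison with existing results.} Since $2\sqrt M\delta_*/\mu\le M+\delta_*^2/\mu^2$, this rate is never worse than that of SVRP, and it is better once $\delta_*/\mu\gg\sqrt M$. Its second term is smaller than that of AccSVRS when $\delta_*<M^{1/4}\sqrt{\delta\mu}$.

\subsection{A certified variance-reduced step}

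To exploit the profile, we learn a matrix $B\succeq I$ that is large in the directions where the clients disagree. Given a threshold $\theta$, call a pair $(x,y)$ a \emph{violation} if
\begin{equation}\label{eq:violation}
\av{G(x)-G(y)}>\theta\|x-y\|_B .
\end{equation}
We want a routine that costs $\cO(M)$ steps and either makes progress or finds a violation. Existing methods do not provide one. The analysis of SVRS uses similarity at all $\Theta(M)$ iterates of an epoch, and testing even one pair costs $\Theta(M)$ steps. The analysis of SVRP uses similarity at an unknown minimizer. Algorithm~\ref{alg:step} avoids both problems in two steps.

\textbf{Step (a): Solving a smoothed problem without similarity.} Given a point $w$ and $\lambda>0$, put $\Lambda=M\lambda$ and
\begin{equation}\label{eq:envelope}
\phi_m(x)=\min_q\Big[f_m(q)-\ip{G_m(w),q-w}+\frac\Lambda2\|q-x\|_B^2\Big],\qquad \phi=\frac1M\sum_m\phi_m .
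\end{equation}
One proximal step on client $m$ yields the tangent $\mathsf T_x\phi_m=\phi_m(x)+\ip{\nabla\phi_m(x),\cdot-x}$. The function $\phi+\frac\lambda2\|\cdot-w\|_B^2$ has condition number at most $M+1$ in the $B$-norm, however dissimilar the clients are. We minimize it until the duality gap is small compared with the computable quantity
\[
Q(x)=\lambda\|x-w\|_B^2+\frac1{\Lambda M}\sum_m\|\nabla\phi_m(x)\|_{B^{-1}}^2 .
\]

\textbf{Step (b): Returning to the true objective.} Step (a) gives an affine lower bound on $f$. One more proximal step gives a point $p$. We show that $f(p)$ is close to the lower bound unless one of two specific pairs is a violation.

\begin{algorithm}[t]
\caption{Certified step}\label{alg:step}
\KwData{Point $w$, matrix $B\succeq I$ known to all clients, parameter $\lambda>0$.}
Put $\Lambda=M\lambda$ and $\theta=\sqrt M\lambda/4$. Compute $G(w)$ and send $G_m(w)$ to client $m$\;
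\Repeat{$\phi(x)-\ell(x)\le Q(x)/16$}{
Draw a uniform permutation $\pi$ of the clients and put $x^0=w$\;
\For{$i=1,\dots,M$}{
$\ell_{\pi_i}=\mathsf T_{x^{i-1}}\phi_{\pi_i}$ and $x^i=x^{i-1}-\frac1{2\Lambda}B^{-1}\nabla\phi_{\pi_i}(x^{i-1})$\;}
From now on maintain $\ell=\frac1M\sum_m\ell_m$, $g=\nabla\ell$, and $x=w-B^{-1}g/\lambda$\;
Draw $K$ uniformly from $\{32M,\dots,36M-1\}$\;
\For{$K$ iterations}{Sample $m$ uniformly and set $\ell_m\leftarrow\frac12\ell_m+\frac12\mathsf T_x\phi_m$\;}
}
Client 1 computes $p=\arg\min_q\big[f_1(q)-\ip{G_1(x),q}+\frac\Lambda2\|q-x\|_B^2\big]$\;
If $(p,w)$ or $(p,x)$ is a violation, return that pair. Otherwise return $(p,g)$\;
\end{algorithm}

\begin{proposition}\label{prop:step}
Let the $f_m$ be convex and differentiable. Algorithm~\ref{alg:step} uses $\cO(M)$ communication steps in expectation. Whenever it does not return a violation, its output satisfies
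\begin{equation}\label{eq:cert}
f(u)\ge f(p)+\ip{g,u-w}+\frac1{2\lambda}\|g\|_{B^{-1}}^2\qquad\text{for all }u\in\R^d .
\end{equation}
\end{proposition}

Inequality~\eqref{eq:cert} is what a gradient step guarantees on a function that is $\lambda$-smooth in the $B$-norm. Here $\lambda=4\theta/\sqrt M$, and the factor $\sqrt M$ is the gain from client sampling.

\textbf{Similar methods.} The second inner loop is dual coordinate ascent \citep{sdca}, written with lower models as in MISO-Prox \citep{catalyst}. Starting it with a pass of stochastic gradient type was also proposed by \citet{sdca}. The correction in \eqref{eq:envelope} comes from SVRP, and $p$ is a DANE step. The new points are the stopping rule and the fact that two tests imply \eqref{eq:cert}.

\subsection{Accelerating the step with Gaussian centroids}

\textbf{Step (a): Learning the bad directions.} Given a violation $(x,y)$, put
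\[
u=\frac{G(x)-G(y)}{\av{G(x)-G(y)}}
\]
and update
\begin{equation}\label{eq:update}
\xi=\frac1M\sum_{m=1}^M\int_0^1\nabla^2\hat f_m\big(y+s(x-y)\big)\,u_m\,ds,\qquad B\leftarrow B+\frac{64}{\theta^2}\xi\xi^\top .
\end{equation}
If all $f_m$ are $C^2$, take $\hat f_m=f_m$. Otherwise, $\hat f_m$ is the convolution of $f_m$ with a common smooth probability density supported in the ball of radius $\theta\|x-y\|_B/(4\bar\delta)$ around the origin. Here $\bar\delta$ is any positive upper bound on $\delta$, and its value does not affect the complexity. Each client computes its own term and the server sends $\xi$ to everyone, so an update costs $\cO(M)$ steps.

\begin{proposition}\label{prop:metric}
Let Assumptions~\ref{asm:sim} and~\ref{asm:convex} hold and fix $\theta>0$. Starting from $B=I$, after any $k$ updates \eqref{eq:update} we have
\[
k\log16\le\log\det B\le16\,D(\theta/8).
\]
\end{proposition}

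\textbf{Step (b): Paying only for the determinant.} Running Catalyst in the $B$-norm would not help, since the strong convexity constant in that norm can be as small as $\mu/\|B\|$. We instead use \eqref{eq:cert} to show that each step either decreases $f$ or gives a halfspace that contains $x_*$ with a margin. The momentum point is the centroid of a Gaussian restricted to these halfspaces. The number of halfspaces then depends on $B$ only through $\log\det B$.

\begin{algorithm}[t]
\caption{One phase of CAPP}\label{alg:phase}
\KwData{Point $y_0$, target gap $\zeta$, integer $N\ge1$.}
Put $\lambda=\mu N^2$, $\sigma^2=\zeta/(4\mu N)$, $B=I$, $\mathcal K=\R^d$, $y=y_0$\;
\For{$24N$ iterations}{
Let $z$ be the mean of $\mathcal N(y_0,\sigma^2I)$ conditioned on $\mathcal K$\;
Run Algorithm~\ref{alg:step} with $w=(1-\frac1N)y+\frac1Nz$, $B$ and $\lambda$\;
\uIf{it returns a violation}{Update $B$ by \eqref{eq:update}. If $\log\det B>N$, stop and report failure\;}
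\uElseIf{$f(p)\le f(y)-\zeta/(2N)$}{$y\leftarrow p$\;}
\Else{$\mathcal K\leftarrow\mathcal K\cap\{u:\ip{g,u-z}\le0\}$\;}
}
\Return{$y$}\;
\end{algorithm}

CAPP is given a bound $\Delta\ge f(x_0)-f(x_*)$, for example $\|\nabla f(x_0)\|^2/(2\mu)$. It starts at $x_0$ with $N=1$. For $j=1,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$, it applies Algorithm~\ref{alg:phase} to the current point with $\zeta=2^{-j}\Delta$. When a phase fails, it doubles $N$ and repeats that phase.

\begin{theorem}\label{thm:main}
(Convergence of CAPP). Let Assumptions~\ref{asm:sim} and~\ref{asm:convex} hold and let $0<\epsilon\le\Delta/2$. With probability one, CAPP returns a point $\hat x$ with $f(\hat x)-f(x_*)\le\epsilon$. Its number of communication steps satisfies, with an absolute constant,
\begin{equation}\label{eq:main}
\E[\mathrm T_{\mathrm{comm}}]=\cO\bigg(\bigg(M+\inf_{t>0}\bigg\{M^{3/4}\sqrt{\frac t\mu}+M\sum_{r\ge0}\log_+\frac{\delta_r}t\bigg\}\bigg)\log\frac\Delta\epsilon\bigg).
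\end{equation}
\end{theorem}

\textbf{Improvement over prior work.} Three choices of $t$ show what \eqref{eq:main} gives. We omit the common factor $\log(\Delta/\epsilon)$.
\begin{itemize}
\item With $t=\delta$ the sum vanishes, and we recover the AccSVRS bound $M+M^{3/4}\sqrt{\delta/\mu}$.
\item With $t=\max\{\delta_r,\mu\sqrt M\}$ we get, for every $r$ at once,
\begin{equation}\label{eq:outliers}
\cO\Big(M+Mr\log_+\frac{\delta}{\mu\sqrt M}+M^{3/4}\sqrt{\frac{\delta_r}\mu}\Big).
\end{equation}
Disagreement in the $r$ worst directions thus enters only through a logarithm.
\item Suppose $\delta_r\le\delta(r+1)^{-\alpha}$. Take $k=\lceil(\delta/(\mu\sqrt M))^{1/(2+\alpha)}\rceil$ and $t=\delta k^{-\alpha}$. Then $D(t)\le\alpha\log(k^k/k!)\le\alpha k$, and the bound becomes
\begin{equation}\label{eq:decay}
\cO\Big((1+\alpha)\Big[M+M\Big(\frac\delta{\mu\sqrt M}\Big)^{\frac1{2+\alpha}}\Big]\Big).
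\end{equation}
The AccSVRS bound has exponent $\frac12$ in place of $\frac1{2+\alpha}$. For $\alpha=\frac12$, which arises for linear models with bounded features (Section~\ref{app:examples}), we get $M+M^{4/5}(\delta/\mu)^{2/5}$.
\end{itemize}

\textbf{Combining the two methods.} Suppose $\delta_*$ is known. Run CAPP with target $\mu\epsilon/2$, and independently run Algorithm~\ref{alg:saga} with $\bar\delta_*=\max\{\delta_*,\mu\}$ and $J=\lceil\log_2\frac{2\Delta}{\mu\epsilon}\rceil$. Alternate their messages and return the output of whichever stops first. The length of Algorithm~\ref{alg:saga} is deterministic, so this choice is independent of its output. Hence, for $\epsilon\le\Delta/(2\mu)$, we obtain $\E\|\hat x-x_*\|^2\le\epsilon$ at expected cost
\begin{equation}\label{eq:combined}
\cO\Big(\Big(M+\min\Big\{\inf_{t>0}\big[M^{3/4}\sqrt{t/\mu}+MD(t)\big],\ \sqrt M\,\delta_*/\mu\Big\}\Big)\log\frac\Delta{\mu\epsilon}\Big).
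\end{equation}

\textbf{Computational complexity.} As in the analysis of Catalyzed SVRP, proximal steps are exact. We also take the integrals in \eqref{eq:update} and the centroids to be exact. Each centroid is an integral over the span of the current cuts, which has dimension at most $24N$. The server stores $M$ affine functions. We make no claim about running time.

\subsection{A matching lower bound}

Like the earlier lower bounds for this problem, ours restricts the directions a method can use. It places no limit on local work or on adaptive client selection.

\begin{definition}\label{def:span}
A \emph{span method} starts from $x_0=0$ and the subspace $\mathcal S=\{0\}$. At each \emph{contact} it selects a client $m$, using its past observations and its own randomness. Then $\mathcal S$ is replaced by the smallest subspace $\mathcal S'\supseteq\mathcal S$ with $\nabla f_m(\mathcal S')\subseteq\mathcal S'$, and the method observes $\mathcal S'$ and the restriction of $f_m$ to it. The output must lie in the final subspace.
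\end{definition}

A contact costs at least one communication step. It provides any number of gradients, proximal points and Hessian--vector products of $f_m$ with arguments in $\mathcal S'$. All methods in Table~\ref{tab:rates}, started at $0$ with exact proximal steps, are span methods on $C^2$ problems. For CAPP this holds because $\xi\in\mathcal S$ and $z-y_0$ lies in the span of the cuts.

\begin{theorem}\label{thm:lower}
(Lower bound). Fix $M\ge2$, $\mu>0$, $\bar\delta_*\ge0$ and $\bar\delta_0\ge\bar\delta_1\ge\dots\ge0$. Consider all $C^2$ problems, in any dimension, that satisfy Assumption~\ref{asm:convex}, $\delta_*\le\bar\delta_*$, and $\delta_r\le\bar\delta_r$ for all $r$. Suppose a span method reduces $\|x-x_*\|^2$ by a factor of $25$ in expectation on each of them. Then on one of them its expected number of contacts is
\[
\Omega\Big(M+\min\Big\{\min_{r\ge0}\Big[Mr+M^{3/4}\sqrt{\bar\delta_r/\mu}\Big],\ \sqrt M\,\bar\delta_*/\mu\Big\}\Big).
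\]
The same holds with $f(x)-f(x_*)$ in place of $\|x-x_*\|^2$.
\end{theorem}

\textbf{Comparison with the upper bounds.} By \eqref{eq:outliers}, the bound \eqref{eq:combined} is optimal up to the accuracy logarithm and a factor $1+\log_+\frac{\delta}{\mu\sqrt M}$. At constant relative accuracy, Theorem~\ref{thm:star} is optimal up to a constant as a function of $\delta_*$, and so is \eqref{eq:decay} for fixed $\alpha$.

\textbf{Similar constructions.} We hide the links of a chain at random clients, with adjacent links at different clients, as \citet{wang} does. That chain is quadratic, and quadratics have $\delta_*=\delta_0$. Our links are instead affine in the chain variables on a large neighborhood of $x_*$. They are nonconvex, and convexity is restored by a term shared by all clients, which does not affect similarity.

\section{Conclusion}

The rate $M+M^{3/4}\sqrt{\delta/\mu}$ is needed only when the clients disagree in many directions and also disagree at the solution. We gave algorithms that gain when either condition fails, and a lower bound showing that span methods cannot gain much more from these two quantities. It remains open to close the logarithmic gaps, to extend the lower bound beyond span methods, and to replace the centroid by a cheap update.

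\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Axelsson and Lindskog(1986)]{axelsson} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.
\bibitem[Cesa-Bianchi et~al.(2005)]{cesa} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM J. Comput.}, 34, 2005.
\bibitem[Defazio(2016)]{defazio} A.~Defazio. A simple practical accelerated method for finite sums. \emph{NeurIPS}, 2016.
\bibitem[Even and Massouli\'e(2021)]{even} M.~Even and L.~Massouli\'e. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. arXiv:2102.04259, 2021.
\bibitem[Fomin and Gasnikov(2026)]{fomin} I.~Fomin and A.~Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
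\bibitem[Gasanov and Richt\'arik(2024)]{gasanov} E.~Gasanov and P.~Richt\'arik. Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619, 2024.
\bibitem[Gilad-Bachrach et~al.(2004)]{gilad} R.~Gilad-Bachrach, A.~Navot, and N.~Tishby. Bayes and Tukey meet at the center point. \emph{COLT}, 2004.
\bibitem[Gladin et~al.(2021)]{gladin} E.~Gladin, M.~Alkousa, and A.~Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584, 2021.
\bibitem[Jiang et~al.(2024)]{jiang} X.~Jiang, A.~Rodomanov, and S.~U. Stich. Stabilized proximal-point methods for federated optimization. \emph{NeurIPS}, 2024.
\bibitem[Khaled and Jin(2022)]{khaled} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257, 2022.
\bibitem[Kovalev et~al.(2022)]{kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. \emph{NeurIPS}, 2022.
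\bibitem[Lan(2015)]{lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem[Levin(1965)]{levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6, 1965.
\bibitem[Lin et~al.(2015)]{catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem[Lin et~al.(2023)]{lin23} D.~Lin, Y.~Han, H.~Ye, and Z.~Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. \emph{NeurIPS}, 2023.
\bibitem[Liu et~al.(2023)]{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
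\bibitem[Newman(1965)]{newman} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem[Richt\'arik et~al.(2024)]{richtarik} P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
\bibitem[Sadiev et~al.(2024)]{sadiev} A.~Sadiev, L.~Condat, and P.~Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.
\bibitem[Shalev-Shwartz and Zhang(2013)]{sdca} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
\bibitem[Shamir et~al.(2014)]{shamir} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[\v{S}id\'ak(1967)]{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{JASA}, 62, 1967.
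\bibitem[Wang(2026)]{wang} R.~Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
\end{thebibliography}

\clearpage
\part*{Supplementary Material}

\section{Basic facts and notation}

We write $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y),x-y}$, and $P_V$ for the orthogonal projection onto $V$. Note that $\sum_mG_m=0$, and that subtracting the mean from a tuple does not increase $\av{\cdot}$. We use three known facts.

\begin{fact}\label{fact:smooth}
If $h$ is convex and $\Lambda$-smooth, then $\|\nabla h(x)-\nabla h(y)\|^2\le2\Lambda D_h(x,y)$. If also $h\ge0$, then $\|\nabla h(x)\|^2\le2\Lambda h(x)$. For any convex $h:\R^d\to\R$, the Moreau envelope $\min_q[h(q)+\frac\Lambda2\|q-x\|^2]$ is convex and $\Lambda$-smooth in $x$. Its gradient is $\Lambda(x-q)$, where $q$ is the minimizer.
\end{fact}

\begin{fact}\label{fact:grunbaum}
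(Gr\"unbaum's inequality; \citealp[Lemma~5.12]{lovasz}). Under a log-concave probability density, each halfspace whose boundary passes through the mean has probability in $[1/e,1-1/e]$.
\end{fact}

\begin{fact}\label{fact:sidak}
\citep{sidak}. If $(Z_1,\dots,Z_T)$ is a centered Gaussian vector and $c_1,\dots,c_T\ge0$, then $\Pr(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le c_i)$.
\end{fact}

\section{Applications of the refined constants}\label{app:examples}

\paragraph{Statistical learning.} Consider ridge regression with $n$ samples per client, all i.i.d., with features $\|a\|^2\le L$. The Hessians are $H_m=\frac1n\sum_ia_{m,i}a_{m,i}^\top+\mu I$, and the usual estimate is $\delta=\tilde{\cO}(L/\sqrt n)$ \citep{shamir}. The same quantity controls the whole profile:
\[
\E\sum_r\delta_r^2=\frac1M\sum_m\E\|H_m-H\|_F^2\le\E\|H_1-\E H_1\|_F^2\le\frac{L^2}n .
\]
With probability at least $0.99$ we therefore have $\delta_r\le10L/\sqrt{n(r+1)}$ for all $r$. So \eqref{eq:decay} applies with $\alpha=1/2$ and $\delta=10L/\sqrt n$.

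\paragraph{Generalized linear models.} Let $f_m(x)=h(x)+\frac1n\sum_il_{m,i}(\ip{a_{m,i},x})$, where $h$ is shared and each $l_{m,i}$ is convex and $1$-smooth. Let $\Sigma_m=\frac1n\sum_ia_{m,i}a_{m,i}^\top\preceq LI$ have mean $\Sigma$, and put $v=x-y$. Between $y$ and $x$, the gradient of the data term changes by $A_mv$ for some $0\preceq A_m\preceq\Sigma_m$. Hence $\av{G(x)-G(y)}^2\le Lv^\top\Sigma v$ and
\[
\delta_r^2\le L\lambda_{r+1}(\Sigma)\le \frac{L\operatorname{tr}\Sigma}{r+1}.
\]

\paragraph{Disagreement far from the solution.} Suppose each $f_m$ is a shared function plus a $C$-Lipschitz one, and that \eqref{eq:sim} holds with constant $\delta'$ on the ball of radius $\rho$ around $x_*$. Then $\delta_*\le\max\{\delta',2C/\rho\}$, however large $\delta$ is.

\section{Algorithm-independent results}

\begin{lemma}\label{lem:det}
Let $t>0$, and let $\xi_1,\dots,\xi_k$ satisfy $\|P_V\xi_i\|\le\delta(V)$ for every subspace $V$. Then
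\[
\log\det\Big(I+t^{-2}\sum_i\xi_i\xi_i^\top\Big)\le k\log8+4D(t).
\]
\end{lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_k$ be the singular values of $\Xi=[\xi_1,\dots,\xi_k]$, padded with zeros. If $\dim V\ge d-r$, then $\Xi-P_V\Xi$ has rank at most $r$. The Eckart--Young theorem gives $\sum_{i>r}s_i^2\le\|P_V\Xi\|_F^2\le k\delta(V)^2$. Taking the infimum over $V$ yields $(i-r)s_i^2\le k\delta_r^2$ for $i>r$. With $r=\lfloor i/2\rfloor$ we get
\[
1+s_i^2/t^2\le(1+2k/i)\max\{1,\delta_{\lfloor i/2\rfloor}^2/t^2\}.
\]
Multiply over $i=1,\dots,k$. We have $\prod_i(1+2k/i)=\binom{3k}k\le8^k$, and each value of $\lfloor i/2\rfloor$ occurs at most twice.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\gamma=\mathcal N(y_0,\sigma^2I)$, $B\succeq I$, and $\mathcal Z=\{v:|\ip{g_i,v}|\le2\sigma\|g_i\|_{B^{-1}},\ i=1,\dots,T\}$. For every $x$,
\[
\gamma(x+\mathcal Z)\ge\exp\Big(-\frac{\|x-y_0\|^2}{2\sigma^2}\Big)(\det B)^{-1/2}\,0.95^T .
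\]
\end{lemma}
\begin{proof}
Let $\gamma_0=\mathcal N(0,\sigma^2I)$ and $a=x-y_0$. Since $\mathcal Z=-\mathcal Z$,
\[
\gamma(x+\mathcal Z)=e^{-\|a\|^2/(2\sigma^2)}\int_{\mathcal Z}\cosh\big(\ip{a,v}/\sigma^2\big)\,d\gamma_0(v)\ge e^{-\|a\|^2/(2\sigma^2)}\gamma_0(\mathcal Z).
\]
Because $B\succeq I$, the density of $\gamma_0$ is at least $(\det B)^{-1/2}$ times that of $\mathcal N(0,\sigma^2B^{-1})$. Under the latter law, $\ip{g_i,v}$ has standard deviation $\sigma\|g_i\|_{B^{-1}}$, so each constraint holds with probability at least $0.95$. Fact~\ref{fact:sidak} completes the proof.
\end{proof}

\section{Proofs for restarted Point-SAGA (Algorithm~\ref{alg:saga})}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Put $g_m^*=\nabla f_m(x_*)=G_m(x_*)$. We use a Lyapunov function of the kind introduced by \citet{defazio},
\[
W=\|x-x_*\|^2+\eta^2\sum_m\|g_m-g_m^*\|^2 .
\]
Mark values after one iteration with a plus. We have $z=x^++\eta g_m^+$ and $g_m^+=\nabla f_m(x^+)$. Strong convexity gives
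\[
(1+2\eta\mu)\|x^+-x_*\|^2+\eta^2\|g_m^+-g_m^*\|^2\le\|z-x_*-\eta g_m^*\|^2 .
\]
Since $\sum_mg_m^*=0$, the vector on the right is $x-x_*$ plus $\eta$ times the centered version of $g_m-g_m^*$. Its expected squared norm is at most $\|x-x_*\|^2+\eta^2\E\|g_m-g_m^*\|^2$. Only entry $m$ of the table changes, so
\[
\E W^++2\eta\mu\,\E\|x^+-x_*\|^2\le W .
\]
At the start of epoch $j$ we have $W\le(1+\eta^2M\delta_*^2)\|w_j-x_*\|^2\le2\|w_j-x_*\|^2$. Summing over the epoch and applying Jensen's inequality,
\[
\E\big[\|w_{j+1}-x_*\|^2\mid w_j\big]\le\frac{\|w_j-x_*\|^2}{\eta\mu K}\le\frac12\|w_j-x_*\|^2 .
\]
The server holds the table. A restart costs $2M$ steps and an iteration costs two.
\end{proof}

\section{Proofs for the certified step (Algorithm~\ref{alg:step})}

Replace each $f_m$ by $x\mapsto f_m(w+B^{-1/2}x)$. Apart from its last line, the algorithm becomes the same algorithm with $w=0$ and $B=I$, and \eqref{eq:cert} transforms accordingly. The map $G_m$ is multiplied by $B^{-1/2}\preceq I$, so a pair that is not a violation remains so. We may therefore assume $w=0$ and $B=I$ in this section.

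Let $\tilde x$ minimize $\Phi=\phi+\frac\lambda2\|\cdot\|^2$. Each $\ell_m$ is an average of tangents, so $\ell_m\le\phi_m$. Define the dual error
\begin{equation}\label{eq:dual}
\mathcal E=\Phi(\tilde x)-\min\Big[\ell+\frac\lambda2\|\cdot\|^2\Big]=\phi(\tilde x)-\ell(\tilde x)+\frac1{2\lambda}\|g+\lambda\tilde x\|^2\ge0 .
\end{equation}

\begin{lemma}\label{lem:shuffle}
After the pass over the permutation, $\E\,\mathcal E\le30\,Q(\tilde x)$.
\end{lemma}
\begin{proof}
Put $\eta=1/(2\Lambda)$, $\nu^2=\frac1M\sum_m\|\nabla\phi_m(\tilde x)\|^2$, and
\[
A^2=Q(\tilde x)/\lambda=\|\tilde x\|^2+\nu^2/(M\lambda^2).
\]
Let $g^i=\nabla\phi_{\pi_i}(x^{i-1})$, $\tilde g^i=\nabla\phi_{\pi_i}(\tilde x)$ and $b_i=\ip{g^i-\tilde g^i,x^{i-1}-\tilde x}$. The number $b_i$ is the sum of the two Bregman divergences of $\phi_{\pi_i}$ between $x^{i-1}$ and $\tilde x$. Hence $b_i\ge\phi_{\pi_i}(\tilde x)-\ell_{\pi_i}(\tilde x)$, and Fact~\ref{fact:smooth} gives $\|g^i-\tilde g^i\|^2\le\Lambda b_i$. Using $\|g^i\|^2\le2\Lambda b_i+2\|\tilde g^i\|^2$, we obtain
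\begin{equation}\label{eq:shuffle}
\|x^i-\tilde x\|^2+\eta b_i\le\|x^{i-1}-\tilde x\|^2-2\eta\ip{\tilde g^i,x^{i-1}-\tilde x}+2\eta^2\|\tilde g^i\|^2 .
\end{equation}
Given $\pi_1,\dots,\pi_{i-1}$, the mean of $\tilde g^i$ is the average of $\nabla\phi_m(\tilde x)$ over the $n=M-i+1$ unused clients. These form a uniform subset, and $\nabla\phi(\tilde x)=-\lambda\tilde x$. So this average has second moment at most $\lambda^2\|\tilde x\|^2+\nu^2/n\le\lambda^2A^2M/n$.

Let $X^2=\max_{0\le i\le M}\E\|x^i-\tilde x\|^2$. Sum \eqref{eq:shuffle}, and use the Cauchy--Schwarz inequality and $\sum_{n\le M}\sqrt{M/n}\le2M$. For every $i$,
\[
\E\|x^i-\tilde x\|^2+\eta\sum_{j\le i}\E b_j\le\|\tilde x\|^2+4\eta M\lambda AX+2\eta^2M\nu^2\le A^2+2AX .
\]
Thus $X^2\le A^2+2AX$, so $X\le\frac52A$ and the right side is at most $6A^2$. It follows that
\[
\E[\phi(\tilde x)-\ell(\tilde x)]\le\frac1M\sum_j\E b_j\le12\lambda A^2 .
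\]
Finally, $g=\frac1M\sum_ig^i=-2\lambda x^M$. The last term of \eqref{eq:dual} therefore has expectation
\[
\frac\lambda2\E\|2(x^M-\tilde x)+\tilde x\|^2\le\frac\lambda2(2X+A)^2\le18\lambda A^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stop}
Each repetition of the main loop meets the stopping rule with probability at least $1/2$.
\end{lemma}
\begin{proof}
At the current point $x=-g/\lambda$, put $\Gamma_m=\phi_m(x)-\ell_m(x)$ and $\Gamma=\phi(x)-\ell(x)$. Since $x$ attains the minimum in \eqref{eq:dual},
\begin{equation}\label{eq:gap}
\Gamma=\mathcal E+\Phi(x)-\Phi(\tilde x).
\end{equation}
Let $v=\nabla\phi_m(x)-\nabla\ell_m$. Fact~\ref{fact:smooth}, applied to $\phi_m-\ell_m\ge0$, gives $\|v\|^2\le2\Lambda\Gamma_m$. Updating client $m$ adds $\frac1{2M}(\Gamma_m+\ip{v,\cdot-x})$ to $\ell$. This lowers $\mathcal E$ by
\[
\frac{\Gamma_m}{2M}-\frac{\|v\|^2}{8M^2\lambda}\ge\frac{\Gamma_m}{4M}.
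\]
Let superscripts count iterations of the second inner loop. By \eqref{eq:gap},
\[
\E\,\mathcal E^{(i+1)}\le\E\,\mathcal E^{(i)}-\frac{\E\Gamma^{(i)}}{4M}\le\Big(1-\frac1{4M}\Big)\E\,\mathcal E^{(i)} .
\]
Sum the first inequality over the $4M$ possible values of $K$. Then use the second inequality and Lemma~\ref{lem:shuffle}:
\[
\E\Gamma^{(K)}\le\E\,\mathcal E^{(32M)}\le30e^{-8}Q(\tilde x)\le Q(\tilde x)/64 .
\]
So with probability at least $1/2$, the final gap satisfies $\Gamma\le Q(\tilde x)/32$. On this event, the triangle inequality, Fact~\ref{fact:smooth} and \eqref{eq:gap} give
\begin{align*}
\Big(\sqrt{Q(x)}-\sqrt{Q(\tilde x)}\Big)^2&\le\lambda\|x-\tilde x\|^2+\frac1{\Lambda M}\sum_m\|\nabla\phi_m(x)-\nabla\phi_m(\tilde x)\|^2\\
&\le\lambda\|x-\tilde x\|^2+2D_\phi(x,\tilde x)=2\big(\Phi(x)-\Phi(\tilde x)\big)\le Q(\tilde x)/16 .
\end{align*}
Hence $Q(x)\ge\frac9{16}Q(\tilde x)$, and $\Gamma\le Q(x)/16$.
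\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Each repetition, including its test, costs $\cO(M)$ steps. So does computing $G(w)$, $G(x)$ and $G(p)$. Lemma~\ref{lem:stop} then gives the expected cost.

Suppose that neither $(p,w)$ nor $(p,x)$ is a violation. Put $a=\lambda\|x\|^2=\|g\|^2/\lambda$ and $b=\Lambda\|p-x\|^2$. Let $\rho_m$ be the gradient at $q=p$ of the function minimized in \eqref{eq:envelope}. Optimality of $p$ gives $\nabla f(p)+\Lambda(p-x)=G_1(x)-G_1(p)$, so
\[
\rho_m=\nabla f_m(p)-G_m(0)+\Lambda(p-x)=[G_m(p)-G_m(0)]+[G_1(x)-G_1(p)].
\]
The first bracket averages to zero, and the second has squared norm at most $M\av{G(x)-G(p)}^2$. Using the two tests, $\theta^2=\Lambda\lambda/16$ and $M\ge2$,
\begin{equation}\label{eq:rho}
\frac{\av\rho^2}\Lambda\le\frac\lambda{16}\|p\|^2+\frac b{16}\le\frac a8+\frac b{8M}+\frac b{16}\le\frac{a+b}8 .
\end{equation}
The function minimized in \eqref{eq:envelope} is $\Lambda$-strongly convex. Its minimum is therefore at least its value at $p$ minus $\|\rho_m\|^2/(2\Lambda)$. Averaging over $m$,
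\[
\phi(x)\ge f(p)+\frac b2-\frac{a+b}{16}.
\]
For the same reason its minimizer $q_m$ is within $\|\rho_m\|/\Lambda$ of $p$. Thus $\|\nabla\phi_m(x)\|=\Lambda\|x-q_m\|\le\Lambda\|x-p\|+\|\rho_m\|$, and \eqref{eq:rho} gives $Q(x)\le a+2b+\frac{a+b}4\le\frac94(a+b)$. By the stopping rule,
\[
\ell(x)\ge f(p)+\frac b2-\frac{13}{64}(a+b)\ge f(p)-\frac a2 .
\]
Taking $q=x$ in \eqref{eq:envelope} shows $\phi\le f$. Since $\ip{g,x}=-a$, every $u$ satisfies
\[
f(u)\ge\ell(u)=\ell(x)+a+\ip{g,u}\ge f(p)+\ip{g,u}+\frac{\|g\|^2}{2\lambda}.\qedhere
\]
\end{proof}

\section{Proofs for CAPP (Algorithm~\ref{alg:phase})}

Several ideas in this section are classical. Rank-one updates are counted by a determinant, as in the second-order perceptron \citep{cesa}. Cutting at a centroid is due to \citet{levin} and \citet{newman}, and its version for log-concave priors appears in learning theory \citep{gilad}. Coupling cuts with Nesterov's interpolation follows the accelerated level methods of \citet{lan}.

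\begin{proof}[Proof of Proposition~\ref{prop:metric}]
Consider one update. Since $\sum_mu_m=0$,
\[
\chi(q):=\frac1M\sum_m\ip{u_m,\nabla f_m(q)}=\frac1M\sum_m\ip{u_m,G_m(q)} .
\]
As $\av u=1$, we have $|\chi(q)-\chi(q')|\le\av{G(q)-G(q')}$. Also $\chi(x)-\chi(y)=\av{G(x)-G(y)}$. Define $\hat\chi$ in the same way from the $\hat f_m$. It is $\chi$ itself or its convolution with the common density, and
\[
\xi=\int_0^1\nabla\hat\chi\big(y+s(x-y)\big)\,ds .
\]
For every subspace $V$, the function $\chi$ is $\delta(V)$-Lipschitz on each translate of $V$, and hence so is $\hat\chi$. This gives $\|P_V\xi\|\le\delta(V)$.

By the choice of radius, $|\hat\chi-\chi|\le\theta\|x-y\|_B/4$ everywhere. With \eqref{eq:violation} we get
\[
\ip{\xi,x-y}=\hat\chi(x)-\hat\chi(y)\ge\frac\theta2\|x-y\|_B .
\]
A violation has $x\ne y$, so $\|\xi\|_{B^{-1}}\ge\theta/2$. The update multiplies $\det B$ by $1+64\|\xi\|_{B^{-1}}^2/\theta^2\ge16$, which proves the first inequality. Lemma~\ref{lem:det} with $t=\theta/8$ now gives
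\[
\log\det B\le k\log8+4D(\theta/8)\le\tfrac34\log\det B+4D(\theta/8),
\]
which is the second.
\end{proof}

\begin{lemma}\label{lem:phase}
If $f(y_0)-f(x_*)\le2\zeta$ and Algorithm~\ref{alg:phase} does not report failure, then its output satisfies $f(y)-f(x_*)\le\zeta$.
\end{lemma}
\begin{proof}
Let $\gamma=\mathcal N(y_0,\sigma^2I)$. The set $\mathcal K$ is convex, and Fact~\ref{fact:grunbaum} shows that it keeps positive measure. So $z$ is always defined.

Suppose the conclusion is false. Since $f(y)$ never increases, $f(y)-f(x_*)>\zeta$ throughout the phase. We count the three kinds of iteration. Each move of $y$ gains at least $\zeta/(2N)$, so there are fewer than $2N$ moves. The final matrix has $\log\det B\le N$, so by Proposition~\ref{prop:metric} there are at most $N/\log16<N/2$ updates of $B$.

Let $T$ be the number of cuts. At a cut, apply \eqref{eq:cert} to $u=(1-\frac1N)y+\frac1Nx_*$. Here $u-w=(x_*-z)/N$, $f(u)<f(y)-\zeta/N$ and $f(p)>f(y)-\zeta/(2N)$. Therefore
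\[
\ip{g,z-x_*}>\frac\zeta2+\frac{\|g\|_{B^{-1}}^2}{2\mu N}\ge\sqrt{\frac\zeta{\mu N}}\,\|g\|_{B^{-1}}=2\sigma\|g\|_{B^{-1}} .
\]
In particular $g\ne0$. The matrix $B$ only grows, so the outer inequality also holds for the final $B$. Hence the final set $\mathcal K$ contains $x_*+\mathcal Z$, where $\mathcal Z$ is the set of Lemma~\ref{lem:gauss} for the $T$ cuts and the final $B$. Strong convexity gives $\|x_*-y_0\|^2\le4\zeta/\mu=16N\sigma^2$. By Lemma~\ref{lem:gauss} and Fact~\ref{fact:grunbaum},
\[
e^{-8N}e^{-N/2}\,0.95^T\le\gamma(\mathcal K)\le(1-1/e)^T .
\]
Since $\log\frac{0.95}{1-1/e}>0.4$, we get $T\le21.25N$. The three counts add up to less than $24N$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $t>0$ and put
\[
N_t=16\Big(1+\sqrt{t/(\mu\sqrt M)}+D(t)\Big).
\]
If $N\ge N_t$, then $\theta/8=\mu\sqrt MN^2/32\ge t$. Proposition~\ref{prop:metric} then gives $\log\det B\le16D(t)\le N$, so the phase cannot fail. Thus $N\le2N_t$ at all times. The values of $N$ in failed phases are distinct powers of two below $N_t$, so they sum to at most $2N_t$.

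There are $J=\lceil\log_2(\Delta/\epsilon)\rceil$ successful phases. By Lemma~\ref{lem:phase} and induction, the gap after the $j$-th is at most $2^{-j}\Delta$, which proves the accuracy claim. The total number of iterations is at most $48N_t(J+1)$. Given the past, an iteration costs $\cO(M)$ steps in expectation: Proposition~\ref{prop:step} covers the certified step, and evaluating $f$ or updating $B$ costs $\cO(M)$. Hence $\E[\mathrm T_{\mathrm{comm}}]=\cO(MN_tJ)$. The algorithm does not depend on $t$, so we may take the infimum over $t$.
\end{proof}

\section{Proofs for the lower bound}

\subsection{The hard instance}

Define the $C^2$ function
\[
\beta(a,s)=\tfrac16u_+^3,\qquad u=2-(1+a)^2-s^2 .
\]
Put $c=(1+a,s)$. Where $u>0$ we have $\nabla\beta=-u^2c$, $\nabla^2\beta=4ucc^\top-u^2I$ and $\|c\|^2=2-u$. It follows that
\begin{equation}\label{eq:beta}
\begin{gathered}
\|\nabla\beta\|^2\le3,\qquad\|\nabla^2\beta\|\le4,\qquad \beta=0\text{ and }\nabla\beta=0\text{ for }s\ge2,\\
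\beta(0,0)=\tfrac16,\qquad\partial_a\beta(0,0)=-1,\qquad\partial_s\beta(a,0)=0 .
\end{gathered}
\end{equation}

Fix $k\ge1$, and let $d=k+1$ and $n=64k$. For $x\in\R^d$ define the linear functions
\[
z_j=x_j\ \ (j\le k),\qquad z_{k+1}=s=x_{k+1}/\sqrt k,\qquad a_j=n(z_j-z_{j+1})\ \ (j\le k).
\]
The links and the shared term are
\begin{gather*}
\psi_0=-nz_1,\qquad \psi_j=a_j+\beta(a_j,s)-\tfrac16+3s^2\quad(1\le j\le k),\\
h=2n^3\sum_{j=1}^k\big[(z_{j+1}-z_j)_+^3+(-z_{j+1}-z_j)_+^3\big].
\end{gather*}
Draw a client $m_0$ uniformly. For $j=1,\dots,k$, draw $m_j$ uniformly among the clients other than $m_{j-1}$. Set
\[
f_m=\mu\Big[\frac12\|x\|^2+Mh+M\sum_{j:\,m_j=m}\psi_j\Big].
\]
The average $f$ does not depend on the assignment.

\begin{lemma}\label{lem:instance}
For every assignment the following hold.
\begin{enumerate}
\item[(i)] Each $f_m$ is $C^2$ and $\mu$-strongly convex.
\item[(ii)] We have $s(x_*)\ge3$. If $x_{k+1}=0$, then $\|x-x_*\|^2\ge\frac1{11}\|x_*\|^2$ and $f(x)-f(x_*)\ge\frac12(f(0)-f(x_*))$.
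\item[(iii)] $\delta_0\le17n^2\mu\sqrt M$ and $\delta_*\le4n\mu\sqrt M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $h$ is a sum of convex terms that include $2(-a_j)_+^3$ for each $j$. So it suffices to show that $\beta(a,s)+3s^2+2(-a)_+^3$ is convex. Where $u>0$, the inequality $4(p+q)^2\ge2p^2-4q^2$ gives
\[
v^\top\nabla^2\beta\,v\ge u\big(2(1+a)^2-u\big)v_1^2-u(4s^2+u)v_2^2 .
\]
Here $u\le2$ and $2(1+a)^2-u\ge3(1+a)^2-2\ge6a$. Also $u(4s^2+u)\le u(8-3u)\le6$. The right side is thus at least $-12(-a)_+v_1^2-6v_2^2$, which the Hessians of the two added terms cancel. Where $u\le0$, the Hessian of $\beta$ is zero.

(ii) The linear parts of the links telescope, so
\[
F:=\frac f\mu+\frac k6=\frac12\|x\|^2-ns+3ks^2+Mh+\sum_j\beta(a_j,s)\ge\frac12\|x\|^2-ns .
\]
At $z=(4,\dots,4)$ we have $F=16k-4n+48k=-3n$. Writing $s_*=s(x_*)$, we get $\frac12\|x_*\|^2\le n(s_*-3)$. Hence $s_*\ge3$. Since $s_*-3\le s_*^2/12$, we also get $\|x_*\|^2\le11ks_*^2$. If $x_{k+1}=0$, then $\|x-x_*\|^2\ge ks_*^2$ and $F(x)\ge0$. Together with $F(0)=k/6$ and $F(x_*)\le-3n$, this proves both inequalities.

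(iii) The tuple $G$ is the centered version of $(\mu M\sum_{j:m_j=m}\nabla\psi_j)_m$, and $\nabla\psi_0$ is constant. Fix $x$ and $y$. Let $\omega_j\in\R^2$ be the difference between the values of $(\nabla\beta)(a_j,s)$ at $x$ and at $y$. Then
\[
\nabla\psi_j(x)-\nabla\psi_j(y)=\omega_{j,1}\nabla a_j+\big(\omega_{j,2}+6s(x-y)\big)\nabla s .
\]
No client holds adjacent links, so the vectors $\nabla a_j$ of one client are orthogonal. We have $\|\nabla a_j\|^2\le2n^2$ and $\|\nabla s\|^2=1/k$, and a client holds at most $k$ of these links. By the Cauchy--Schwarz inequality and $k\,s(x-y)^2\le\|x-y\|^2$,
\begin{align*}
\av{G(x)-G(y)}^2&\le\mu^2M\sum_{j=1}^k\Big[4n^2\omega_{j,1}^2+2\big(\omega_{j,2}+6s(x-y)\big)^2\Big]\\
&\le\mu^2M\Big[4n^2\sum_j\|\omega_j\|^2+144\|x-y\|^2\Big].
\end{align*}
The Hessian bound in \eqref{eq:beta} gives $\sum_j\|\omega_j\|^2\le16(4n^2+1)\|x-y\|^2$. As $n\ge64$, this proves the bound on $\delta_0$.

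Now let $y=x_*$, where $\nabla\beta$ vanishes for every link. If $s(x)\ge2$, all $\omega_j$ are zero. Otherwise $\|x-x_*\|^2\ge k$, and $\sum_j\|\omega_j\|^2\le3k\le3\|x-x_*\|^2$. Hence $\delta_*^2\le(12n^2+144)\mu^2M\le16n^2\mu^2M$.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose a span method makes at most $(k+1)M/128$ contacts in expectation on this random instance. Then its output has $x_{k+1}=0$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal S_j$ be the span of the first $j$ coordinate vectors, and let $x\in\mathcal S_j$ with $0\le j\le k$. Then $s(x)=0$. By \eqref{eq:beta}, the links with $i>j$ have zero value and zero gradient at $x$, and $\nabla\psi_i(x)\in\mathcal S_{i+1}$ for $i\le j$. Moreover $\nabla h(x)\in\mathcal S_j$, because the $j$-th summand of $h$ is even in $z_{j+1}$ and the later summands have zero gradient. Consequently, if $m\ne m_j$, then $\nabla f_m(\mathcal S_j)\subseteq\mathcal S_j$, and the restriction of $f_m$ to $\mathcal S_j$ is determined by $m$ and $m_0,\dots,m_{j-1}$.

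Let the method continue with cyclic contacts after it stops. Divide the contacts into stages $0,\dots,k$, where stage $j$ ends with its first contact to $m_j$. By the previous paragraph and induction, $\mathcal S\subseteq\mathcal S_j$ until that contact. Since $m_j\ne m_{j+1}$ for $j<k$, that contact leaves $\mathcal S\subseteq\mathcal S_{j+1}$, and its answer is determined by $m_0,\dots,m_j$.

Condition on the randomness of the method and on $m_0,\dots,m_{j-1}$. In stage $j$ the method then contacts clients in a fixed order until it meets $m_j$, which is uniform on at least $M-1$ values. So the stage has fewer than $M/16$ contacts with probability at most $\frac{M}{16(M-1)}\le\frac18$. By Markov's inequality, with probability at least $3/4$ at most half of the stages are this short. In that case the stages take at least $(k+1)M/32$ contacts in total.

By Markov's inequality again, the method stops after fewer than $(k+1)M/32$ contacts with probability at least $3/4$. When both events occur, the output lies in $\mathcal S_k$.
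\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $k\ge0$ be the largest integer such that
\[
\bar\delta_k\ge17(64k)^2\mu\sqrt M\qquad\text{and}\qquad\bar\delta_*\ge256k\mu\sqrt M .
\]
If $k\ge1$, use the instance above. Lemma~\ref{lem:instance} gives $\delta_*\le\bar\delta_*$ and $\delta_r\le\bar\delta_k\le\bar\delta_r$ for $r\le k$. For $r\ge k+1=d$ we have $\delta_r=0$. So every assignment belongs to the class. If $k=0$, take $d=1$ and $f_m(x)=\frac\mu2x^2-M\mu x\mathbf 1[m=m_0]$. Then $G$ is constant, $x_*=1$, and the proof of Lemma~\ref{lem:progress} applies with a single stage.

Suppose the method makes at most $(k+1)M/128$ contacts in expectation for every assignment. By Lemmas~\ref{lem:progress} and~\ref{lem:instance}(ii), its expected error, averaged over assignments, is at least $1/22$ of the initial error in either measure. This contradicts the assumed guarantee. So some assignment forces more than $(k+1)M/128$ expected contacts.

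By the maximality of $k$, either $M^{3/4}\sqrt{\bar\delta_{k+1}/\mu}<264(k+1)M$ or $\sqrt M\bar\delta_*/\mu<256(k+1)M$. In both cases the expression in the theorem is at most $266(k+1)M$.
\end{proof}

\end{document}
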